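# Approximate inverse Cholesky factors of linear size at arbitrary sites for Gaussian scale mixtures with doubling spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider universal Kriging and scattered data approximation with conditionally positive definite kernels that are Gaussian scale mixtures. Suppose that the spectral density is doubling, as it is for all polyharmonic and Matérn kernels. For any $N$ distinct sites, any nugget and any $0<\varepsilon\le1/2$, we find an ordering of the sites and a triangular basis of the null space of the polynomial constraints in which the kernel matrix is within $\varepsilon$ of the identity in the spectral norm. This basis has at most $\varepsilon^{-\gamma}N$ nonzero coefficients, where $\gamma$ depends only on the dimension, the degree of the drift and the doubling constant. We also prove two converses. Among Gaussian scale mixtures, doubling characterizes the kernels that admit uniformly conditioned frames of bounded stencils at all sets of sites. For multiquadrics and Gaussians without nugget, there are sites at which every well-conditioned basis has quadratically many nonzero coefficients. The positive results are existence theorems with very large constants, and no fast construction is claimed.

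## 1. Introduction

### 1.1. Motivation

The coefficient vector of a conditionally positive definite (CPD) kernel approximant is a signed measure on the data sites that annihilates polynomials. Any basis $\Psi$ of these measures turns the saddle-point system into a positive definite system with matrix $\Psi^\top K\Psi$.

Avesani, Kempf, Multerer and Wendland [1] take a samplet basis [9] for $\Psi$, compress the reduced matrix and apply a sparse Cholesky factorization. For quasi-uniform sites, the compressed matrix has $O(N\log N)$ entries. The compression error is controlled in the Frobenius norm, which does not guarantee positive definiteness, and no bound on the size of the factor is given.

We ask how small such a factorization can be. The best possible outcome is a triangular $\Psi$ with $O(N)$ nonzero entries for which $\Psi^\top K\Psi$ is already close to the identity. We show that such a basis exists for polyharmonic splines at every set of sites. For multiquadrics, the second family treated in [1], it need not exist.

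### 1.2. Literature review

Preconditioning by small stencils with vanishing moments goes back to Dyn, Levin and Rippa [4]. Stein, Chen and Anitescu [14] prove bounded condition numbers for certain difference filters on lattices and on the line. Sparse triangular factors of $K^{-1}$ underlie Vecchia's approximation [15], and Geoga and O'Neil [8] report that they precondition polyharmonic systems very well.

Schäfer, Katzfuss and Owhadi [12] obtain factors with $O(N\log^d(N/\varepsilon))$ entries for Green's functions of elliptic boundary value problems at homogeneously distributed sites. Their dependence on $\varepsilon$ is better than ours, and they give a fast algorithm. The localized bases of [7] use $O(\log^2N)$ kernel translates per element for quasi-uniform sites on the sphere. For fixed accuracy, our bound has no logarithm and requires no assumption on the sites.

Graph Laplacians have spectral sparsifiers [2] and approximate Cholesky factors [10] of linear size. Those results use a sign pattern that inverse kernel matrices generally lack.

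Arbitrary sites are the subject of Whitney extension theory. Fefferman, Israel and Luli [6] ask whether Sobolev trace norms can be expressed, up to constants, by functionals that each involve boundedly many sites. For second derivatives in $L_p(\mathbb R^2)$, this is proved by Shvartsman [13] for $p>2$ and by Yang, Yuan and Zhao [16] for $1<p<2$. Such formulas are redundant and accurate only up to a constant factor, so they do not provide a factorization.

### 1.3. The approach taken

We compare the kernel matrix with a covariance on a tree of B-spline refinement paths, a device used in [16]. Elimination on this tree would enlarge the stencils at every level. We arrange that stencils are combined only when their moments almost cancel, and we show that each stencil needs only boundedly many such cancellations. The labels that count them are modelled on those of Fefferman [5].

The resulting frame has a Gram matrix that stays bounded when its entries are replaced by their absolute values. Maurey's averaging argument [11] then makes the frame almost tight. Since such frames exist on every subset of the sites, we can repeatedly eliminate a fixed fraction of the sites with summable errors. This last scheme follows Lee, Peng and Spielman [10].

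### 1.4. Contributions

All results concern Gaussian scale mixtures.

- For doubling spectral densities, we prove the existence of approximate inverse Cholesky factors with $O(N)$ entries, for arbitrary sites and noise variances and any fixed accuracy (Theorem 2.3).
- We show that uniformly conditioned frames of bounded stencils exist at all sets of sites if and only if the density is doubling (Theorem 2.5).
- For rapidly decaying densities and no noise, we prove a quadratic lower bound (Theorem 2.6). Under a mild regularity assumption this gives a dichotomy (Corollary 2.7).

### 1.5. Outline

Section 2 states the results. Section 3 treats covariances on trees, and Section 4 derives the frames. Section 5 constructs the factorization, Section 6 proves the converses, and Section 7 concludes.

## 2. Universal Kriging and main results

### 2.1. Kernels and samplets

Fix $d\ge1$ and $q\ge-1$. Let $\mathcal P_q$ be the polynomials of degree at most $q$ on $\mathbb R^d$, with $\mathcal P_{-1}=\{0\}$. Let $X\subset\mathbb R^d$ consist of $N$ distinct sites. We identify $c\in\mathbb R^X$ with the measure $\sum_xc_x\delta_x$ and write $c(f)=\sum_xc_xf(x)$ and $\hat c(\xi)=\sum_xc_xe^{-i\xi\cdot x}$. Put
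$$L(X)=\{c\in\mathbb R^X:\ c(p)=0\text{ for all }p\in\mathcal P_q\},\qquad M=\dim L(X).$$
We call any element of $L(X)$ a *samplet*, without requiring the Euclidean orthogonality of [9]. The *size* of a vector is its number of nonzero entries. We do not assume that $X$ is unisolvent.

**Definition 2.1.** A continuous radial kernel is a *Gaussian scale mixture* if there is a nonzero measure $\mu\ge0$ on $(0,\infty)$ such that the *spectral density*
$$w(t)=\int e^{-\tau^2t^2}\,d\mu(\tau)$$
satisfies $\int_{\mathbb R^d}\min\{1,|\xi|\}^{2q+2}w(|\xi|)\,d\xi<\infty$, and the kernel matrix $K$ of every $X$ satisfies
$$c^\top Kc=(2\pi)^{-d}\int_{\mathbb R^d}|\hat c(\xi)|^2w(|\xi|)\,d\xi\qquad\text{for }c\in L(X).$$
The density is *doubling* with constant $D$ if $w(t)\le Dw(2t)$ for all $t>0$.

The function $w$ is positive, continuous and decreasing. Monotonicity and integrability give
$$w(t)=O(t^{-2q-2-d})\quad\text{as }t\to0.\tag{2.1}$$

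**Example 2.2.** We use the Fourier transforms in [17, Chapters 6 and 8], up to normalization. Let $s>d/2$.

Polyharmonic splines have $w(t)=t^{-2s}$ and $d\mu=\tau^{2s-1}d\tau$, with $q\ge\lfloor s-d/2\rfloor$. Matérn kernels have $w(t)=(a^2+t^2)^{-s}$. Both are doubling with $D=4^s$, whatever the value of $a$.

The multiquadrics $(-1)^{\lceil\beta\rceil}(a^2+|x|^2)^\beta$, with $a,\beta>0$, $\beta\notin\mathbb N$ and $q\ge\lceil\beta\rceil-1$, have $d\mu=\tau^{2\beta+d-1}e^{-a^2/(4\tau^2)}d\tau$. Their densities decay faster than every power, as does that of the Gaussian.

Given noise levels $\nu_x\ge0$, let $K_\nu=K+\operatorname{diag}(\nu_x^2)$. Then $\langle c,c'\rangle=c^\top K_\nu c'$ is an inner product on $L(X)$, with norm $\|\cdot\|$. For observations $y$, the universal Kriging coefficient vector is the unique $c\in L(X)$ with $y-K_\nu c\in\mathcal P_q|_X$.

### 2.2. Main results

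**Theorem 2.3.** *Consider a Gaussian scale mixture with doubling density. There is $\gamma=\gamma(d,q,D)$ with the following property. For every $X$, all noise levels and every $0<\varepsilon\le1/2$, there are an ordering of $X$ and a basis $\Psi=[\psi_1,\dots,\psi_M]\in\mathbb R^{N\times M}$ of $L(X)$ such that*

1. *the last nonzero entry of $\psi_j$ is in row $N-M+j$,*
2. *$\|\Psi^\top K_\nu\Psi-I\|_2\le\varepsilon$,*
3. *$\Psi$ has at most $\varepsilon^{-\gamma}N$ nonzero entries.*

*Moreover, $\psi_j$ has size at most $\varepsilon^{-\gamma}\exp\big(\gamma\log^2(1+\log(M/j))\big)$.*

**Corollary 2.4.** *Given $\Psi$ from Theorem 2.3, each of the following takes $O(\varepsilon^{-\gamma}N)$ operations.*

1. *Computing $\tilde c$ with $\|\tilde c-c\|\le\varepsilon\|c\|$, where $c$ is the Kriging coefficient vector.*
2. *Turning $M$ independent standard normal variables into a Gaussian vector $f$ with $(1+\varepsilon)^{-1}\|c\|^2\le\operatorname{Var}c(f)\le(1-\varepsilon)^{-1}\|c\|^2$ for all $c\in L(X)$.*
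3. *For $q=-1$, computing $N^{-1}\log\det K_\nu$ with error at most $2\varepsilon$.*

*Proof.* For (1), take $\tilde c=\Psi\Psi^\top y=\sum_j\langle\psi_j,c\rangle\psi_j$. For (2), let $z$ be the normal vector, set the first $N-M$ entries of $f$ to zero and solve $\Psi^\top f=z$ by substitution. Then $c=\Psi a$ gives $\operatorname{Var}c(f)=|a|^2$. For (3), take $-2N^{-1}\sum_j\log|\Psi_{jj}|$. In each case the error bound follows from Theorem 2.3(2). ∎

For $f\in\mathbb R^X$, let $|f|_X=\sup\{|c(f)|:c\in L(X),\ \|c\|\le1\}$. A finite family of samplets $\sigma_l$ is an *$\varepsilon$-frame* if
$$(1-\varepsilon)|f|_X^2\le\sum_l\sigma_l(f)^2\le(1+\varepsilon)|f|_X^2\qquad\text{for all }f.$$
By the Riesz representation theorem, this says that the frame operator $\mathcal Sc=\sum_l\langle\sigma_l,c\rangle\sigma_l$ satisfies $\|\mathcal S-I\|\le\varepsilon$ on $L(X)$.

**Theorem 2.5.** *For a Gaussian scale mixture, the following are equivalent.*

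1. *The density is doubling.*
2. *There is $\gamma$ such that, for all $X$, all noise levels and all $0<\varepsilon\le1/2$, there is an $\varepsilon$-frame of at most $\gamma\varepsilon^{-2}M$ samplets of size at most $\varepsilon^{-\gamma}$.*
3. *There are $k$ and $\varepsilon<1$ such that, without noise, every $X$ has an $\varepsilon$-frame of samplets of size at most $k$.*

*If (1) holds, then $\gamma$ in (2) depends only on $d$, $q$ and $D$.*

**Theorem 2.6.** *Consider a Gaussian scale mixture whose density decays faster than every power. For every $N\ge q+2$ and $C\ge1$, there is a set $X$ of $N$ sites with $M=N-q-1$ such that every basis $\Psi$ of $L(X)$ with $\operatorname{cond}_2(\Psi^\top K\Psi)\le C$ has at least $M(M+1)/2$ nonzero entries.*

**Corollary 2.7.** *Consider a Gaussian scale mixture for which $w(t)/w(2t)$ has limits in $[1,\infty]$ as $t\to0$ and as $t\to\infty$. Then the conclusion of Theorem 2.3 holds for some $\gamma$ if and only if $w$ is doubling.*

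*Proof.* By (2.1), the limit at zero is finite. If the limit at infinity is finite, then $w$ is doubling and Theorem 2.3 applies. Otherwise $w$ is not doubling and decays faster than every power, so Theorem 2.6 applies. ∎

## 3. Stencils of bounded size on cluster trees

### 3.1. Tree covariances

Fix $r\ge0$. Let $\alpha_1,\dots,\alpha_n$ be the multi-indices of degree at most $r$, listed by nondecreasing degree.

Consider a finite rooted forest, and write $e\preceq v$ if $e$ equals $v$ or descends from it. Each leaf $a$ carries a point $x_a\in\mathbb R^d$, with repetitions allowed. Each vertex $v$ has a center $y_v$, a length $\ell_v>0$ and an arbitrary weight $\omega_v>0$. We assume that $\ell_e\le\ell_v$ for $e\preceq v$, and that $|x_a-y_v|_\infty\le\ell_v$ for leaves $a\preceq v$. For a vector $u$ indexed by the leaves, define
$$m_v(u)=\omega_v\Big[\sum_{a\preceq v}u_a\Big(\frac{x_a-y_v}{\ell_v}\Big)^{\alpha_i}\Big]_{i=1}^n,\qquad u^\top Gu=\sum_v|m_v(u)|^2.$$
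The terms of the leaves make $G$ positive definite.

**Theorem 3.1.** *There is a finite family $\mathcal U$ of vectors of size at most $(n+1)^{2^n}$ such that, for all $f$ and all $t_v\ge0$,*
$$f^\top G^{-1}f\le\sum_{u\in\mathcal U}(u\cdot f)^2,\qquad\sum_{u\in\mathcal U}\Big(\sum_v|m_v(u)|t_v\Big)^2\le C(d,r)\sum_vt_v^2.\tag{3.1}$$

### 3.2. Combinations with small moments

The first lemma is the classical identity behind volume sampling, compare [3].

**Lemma 3.2.** *Let finitely many vectors $p_u$, $u\in I$, span $\mathbb R^i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto $\{(p_u\cdot t)_u:t\in\mathbb R^i\}$. For $S\subset I$ with $\#S=i+1$, define $z_S$ by*
$$z_S\cdot y=\det[p_u^\top,y_u]_{u\in S}\Big/\det\Big(\sum_up_up_u^\top\Big)^{1/2}.$$
*Then $\sum_uz_{S,u}p_u=0$ and $|y-\Pi y|^2=\sum_S(z_S\cdot y)^2$. Moreover, $\sum_Sz_{S,u}^2\le1$, and $\sum_{S\ni u}z_{S,b}^2\le\Pi_{uu}$ for $b\ne u$.*

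*Proof.* The first identity expresses a repeated column. The second is the Cauchy–Binet formula for the Gram determinant of $[p_u^\top,y_u]_{u\in I}$. Taking a unit coordinate vector for $y$ gives $\sum_Sz_{S,u}^2=1-\Pi_{uu}$.

For $\#B=i$, let $d_B=(\det[p_u^\top]_{u\in B})^2/\det(\sum_up_up_u^\top)$. These numbers sum to one, and $z_{S,b}^2=d_{S\setminus\{b\}}$ for $b\in S$. Hence $\sum_{B\not\ni u}d_B=1-\Pi_{uu}$ and $\sum_{B\ni u}d_B=\Pi_{uu}$, which gives the last claim. ∎

**Lemma 3.3.** *Let $0<\kappa<1$. Let finitely many nonzero $m_u\in\mathbb R^n$ satisfy $\sum_u|m_u|^2\le1$. There are $\delta_u\in(0,1)$ and a finite family $\mathcal Z$ of nonzero vectors of size at most $n+1$ such that*

- *(a) $\sum_u\delta_uy_u^2\le\frac12|\sum_uy_um_u|^2+\sum_{z\in\mathcal Z}(z\cdot y)^2$ for all $y$,*
- *(b) $\sum_{z\in\mathcal Z}z_u^2\le8\delta_u$ for all $u$,*
- *(c) $|\sum_uz_um_u|\le\kappa|z_bm_b|$ whenever $z\in\mathcal Z$ and $z_b\ne0$,*
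- *(d) $\sum_u|m_u|^2/\delta_u\le C(n,\kappa)$.*

It is essential below that the constant in (b) does not depend on $\kappa$.

*Proof.* Fix $0<\theta\le1/(2n)$ with $8(n+1)^2(2/\kappa)^{2n+2}\theta\le1$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\sum_um_um_u^\top$, and put $\lambda_{n+1}=0$. Call $i$ a *gap* if $\lambda_i>0$ and $\lambda_{i+1}\le\theta^2\lambda_i$. The rank of the matrix is a gap.

For a gap $i$, write $m_u=p_u+o_u$, where $p_u$ is the orthogonal projection onto the span of the first $i$ eigenvectors. Let
$$I_i=\{u:|o_u|^2\le\theta|m_u|^2\}.$$
These sets increase with $i$, and the last one contains all indices. Since $\sum_u|o_u|^2\le n\lambda_{i+1}$, we have
$$\sum_{u\notin I_i}|m_u|^2\le n\lambda_{i+1}/\theta\le\lambda_i/2.\tag{3.2}$$
Let $J_i$ consist of the elements of $I_i$ that belong to no earlier set. Between gaps, consecutive eigenvalues differ by a factor of at most $\theta^{-2}$. Thus (3.2) at the preceding gap, or the trace bound if there is none, gives
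$$\sum_{u\in J_i}|m_u|^2\le H\lambda_i,\qquad H=n\theta^{-2n}.\tag{3.3}$$

Fix a gap $i$. By (3.2), $\sum_{u\in I_i}p_up_u^\top\ge\lambda_i/2$ on the span of the first $i$ eigenvectors. Apply Lemma 3.2 to these vectors. Then $\Pi_{uu}\le2|m_u|^2/\lambda_i$ and
$$\sum_{u\in I_i}y_u^2\le\frac2{\lambda_i}\Big|\sum_{u\in I_i}y_um_u\Big|^2+\sum_S(z_S\cdot y)^2.\tag{3.4}$$
Put $e_S=|\sum_bz_{S,b}m_b|=|\sum_bz_{S,b}o_b|$. For $u\in I_i$, Lemma 3.2 yields
$$\sum_{S\ni u}e_S^2\le(n+1)\big(|o_u|^2+\Pi_{uu}\,n\lambda_{i+1}\big)\le2(n+1)\theta|m_u|^2.$$

Delete entries of $z_S$ that violate (c), one at a time, until none is left. Call the result $z_S'$. Each deletion increases $|\sum_uz_um_u|$ by a factor of at most $2/\kappa$. Hence every deleted entry satisfies $|z_{S,u}m_u|\le(2/\kappa)^{n+1}e_S$. By the last display and the choice of $\theta$, the squares of all entries deleted at position $u$ sum to at most $1/(4n+4)$. Therefore
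$$\sum_S(z_S\cdot y)^2\le2\sum_S(z_S'\cdot y)^2+\frac12\sum_{u\in I_i}y_u^2.$$
Insert this into (3.4). The complement of $I_i$ is the union of the sets $J_j$ over the gaps $j>i$. Cauchy–Schwarz and (3.3) then give
$$\lambda_i\sum_{u\in I_i}y_u^2\le4n\Big|\sum_uy_um_u\Big|^2+4nH\sum_{j>i}\lambda_j\sum_{u\in I_j}y_u^2+4\lambda_i\sum_S(z_S'\cdot y)^2.$$

Multiply by $\beta_i=(16nH)^{i-n-1}$ and sum over the gaps. We have $4nH\sum_{i<j}\beta_i\le\beta_j/2$ and $4n\sum_i\beta_i\le1/2$. This proves (a) with
$$\delta_u=\frac12\sum_{i:\,u\in I_i}\beta_i\lambda_i,$$
where $\mathcal Z$ consists of the nonzero vectors $2(\beta_i\lambda_i)^{1/2}z_S'$ from all gaps. Property (b) follows from $\sum_Sz_{S,u}^2\le1$, and (c) holds by construction. Finally, (3.3) gives $\sum_{u\in J_i}|m_u|^2/\delta_u\le2H/\beta_i$, which proves (d). ∎

### 3.3. Counting cancellations

Fix a leaf $a_*$, called the *anchor*. For $v\succeq a_*$ and $u$ supported on the leaves below $v$, put
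$$u[v,i]=\omega_v\ell_v^{-|\alpha_i|}\sum_au_a(x_a-x_{a_*})^{\alpha_i},\qquad[u]_v=\max_i|u[v,i]|.$$
A change of center gives $\Gamma^{-1}|m_v(u)|\le[u]_v\le\Gamma|m_v(u)|$ with $\Gamma=\Gamma(d,r)\ge1$. For $v\preceq e\preceq v'$, we have
$$u[e,i]=\frac{\omega_e}{\omega_{v'}}\Big(\frac{\ell_{v'}}{\ell_e}\Big)^{|\alpha_i|}u[v',i].\tag{3.5}$$
If $[u]_v>0$, the *leading index* of $u$ at $v$ is the smallest $i$ attaining the maximum. By (3.5), it cannot increase as we move towards the root. Entries that vanish stay zero.

A *label* is a set $A\subset\{1,\dots,n\}$. Its *rank* is $\operatorname{rk}A=\sum_{i\in A}2^{n-i}<2^n$. The next definition is recursive in the rank.

**Definition 3.4.** A *molecule* is a vector $u$ together with a birth vertex $v$, an anchor $a_*\preceq v$, a label $A$, an *envelope* $\Phi_u\ge0$ on the vertices, and *reserves* $g_j$, $j\in A$. The reserves are molecules of smaller rank with the same anchor, born at or below $v$. We require:

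- (M1) $u$ is supported below $v$, and $u[v,i]=0$ for $i\in A$.
- (M2) $|m_e(u)|\le\Gamma\Phi_u(e)$ for $e\preceq v$, $\Phi_u(e)=[u]_e$ for $e\succ v$, and $\Phi_u=0$ elsewhere.
- (M3) $g_j$ has leading index $j$ at $v$, and $g_j[v,i]=0$ for $i\in A$ with $i<j$. Moreover, $[g_j]_v\ge[u]_v$, and $\Phi_{g_j}(e)\le\Phi_u(e)$ for $e\preceq v$.
- (M4) The *carrier* of $u$, which is the union of its support and the carriers of its reserves, has at most $(n+1)^{\operatorname{rk}A}$ elements.

Note that $|m_e(u)|\le\Gamma\Phi_u(e)$ holds at every vertex. A nonzero multiple of a molecule is a molecule, with envelope and reserves scaled accordingly.

**Lemma 3.5.** *Let $b$ be a molecule with label $A$, born at $v$. Let $v'\succ v$ and $[b]_{v'}>0$. Then there are a label $A'$ with $\operatorname{rk}A'>\operatorname{rk}A$ and molecules $g_j'$, $j\in A'$, each a multiple of $b$ or of one of its reserves, such that*

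- *$g_j'$ has leading index $j$ at $v'$, and $g_j'[v',i]=0$ for $i\in A'$ with $i<j$,*
- *$[g_j']_{v'}=[b]_{v'}$, and $\Phi_{g_j'}(e)\le\Phi_b(e)$ for $e\preceq v'$.*

*Proof.* Let $i_*$ be the leading index of $b$ at $v'$. By (M1), $i_*\notin A$. For $j\in A$ with $j<i_*$, let $j'\le j$ be the leading index of $g_j$ at $v'$, and put $t_j=[b]_{v'}/[g_j]_{v'}$.

For $v\preceq e\preceq v'$, the leading index of $g_j$ at $e$ is smaller than $i_*$. Hence (3.5) gives
$$t_j[g_j]_e\le\frac{\omega_e}{\omega_{v'}}\Big(\frac{\ell_{v'}}{\ell_e}\Big)^{|\alpha_{i_*}|}[b]_{v'}=|b[e,i_*]|\le[b]_e.$$
Taking $e=v$ and using (M3), we get $t_j\le1$. Thus $t_j\Phi_{g_j}(e)\le\Phi_b(e)$ holds for $e\preceq v$ by (M3), and for $v\prec e\preceq v'$ by the display. At the other vertices below $v'$, both sides vanish.

Let $p$ be the minimum of $i_*$ and of all those $j'$ that satisfy $j'<j$. By (M3), none of these indices belongs to $A$. Put
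$$A'=\{j\in A:j<p\}\cup\{p\}.$$
Then $\operatorname{rk}A'>\operatorname{rk}A$. For $j\in A$ with $j<p$, minimality of $p$ forces $j'=j$, and we take $g_j'=t_jg_j$. We take $g_p'=b$ if $p=i_*$, and otherwise $g_p'=t_jg_j$ for some $j$ with $j'=p<j$. The required zeros are inherited from (M1) and (M3). ∎

**Lemma 3.6.** *Let $\kappa'=2^n\Gamma^2\kappa\le1/(n+1)$. Let $z$ be a sum of at most $n+1$ molecules $u$ born strictly below $v$, and let $b$ be a summand of maximal rank. Suppose that $m_v(b)\ne0$ and $|m_v(z)|\le\kappa|m_v(b)|$. Then $z$ is the sum of*

- *one molecule born at $v$, whose rank exceeds that of $b$ and whose envelope is $2\sum_u\Phi_u(e)$ for $e\preceq v$, and*
- *at most $n$ molecules born below $v$, whose envelopes are at most $\kappa'\Phi_b(e)$ for $e\preceq v$.*

*Each of these pieces $h$ satisfies $|m_v(h)|\le(n+1)\Gamma^2\kappa'|m_v(b)|$.*

*Proof.* Use the anchor of $b$, and take $A'$ and $g_j'$ from Lemma 3.5 at the vertex $v$. We have $[z]_v\le\Gamma^2\kappa[b]_v$. The system
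$$\sum_{j\in A'}c_jg_j'[v,i]=z[v,i],\qquad i\in A',$$
is triangular. Its diagonal entries have modulus $[b]_v$, and its other entries are no larger. Substitution gives $|c_j|\le\kappa'$.

Put $z'=z-\sum_jc_jg_j'$. Then $[z']_v\le(n+1)\kappa'[b]_v\le[b]_v$. Give $z'$ the label $A'$, the reserves $g_j'$ and the stated envelope. Conditions (M1) to (M3) hold by construction and because $n\kappa'\le1$. The carrier of $z'$ lies in the union of the carriers of the summands. Since the rank has increased, (M4) holds as well.

The other pieces are the nonzero $c_jg_j'$. The final bound follows from the equivalence of $[\cdot]_v$ and $|m_v(\cdot)|$. ∎

### 3.4. Proof of Theorem 3.1

Put $\Lambda=128(n+1)^2$, and give a molecule with label $A$ the weight $W(u)=\Lambda^{-\operatorname{rk}A}$. Choose $\kappa=\kappa(d,r)$ so small that Lemma 3.6 applies and
$$n(n+1)\kappa'^2\Lambda^{2^n}\le\frac1{32},\qquad(n+1)^4\Gamma^4\kappa'^2\le\frac18.\tag{3.6}$$

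Let $G_v$ be the covariance of the subtree with root $v$. Starting at the leaves, we construct families $\mathcal U_v$ of molecules born at or below $v$ such that
$$f^\top G_v^{-1}f\le\sum_{u\in\mathcal U_v}(u\cdot f)^2,\qquad\sum_{u\in\mathcal U_v}W(u)\Big(\sum_{e\preceq v}\Phi_u(e)t_e\Big)^2\le C_0\sum_{e\preceq v}t_e^2.\tag{3.7}$$
Here $C_0=\max\{1,2\Gamma^2C(n,\kappa)\}$. At a leaf $a$, take the single vector $u$ supported at $a$ with $|m_a(u)|=1$, with empty label and $\Phi_u(a)=1$.

Let $v$ be an inner vertex. Let $\mathcal U^-$ be the union of the families of its children, and write $m_u=m_v(u)$. Assume for now that $\sum_u|m_u|^2\le1$. Apply Lemma 3.3 to the nonzero $m_u$, and put $\delta_u=0$ if $m_u=0$. The family $\mathcal U_v$ consists of

- the molecules $(1-\delta_u)^{1/2}u$ for $u\in\mathcal U^-$, and
- for each $z\in\mathcal Z$, the pieces of $\sum_uz_uu$ from Lemma 3.6, multiplied by $(n+1)^{1/2}$.

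*The first inequality.* We have $G_v=G^-+TT^\top$, where $G^-$ is the direct sum of the children's covariances and $T^\top u=m_v(u)$. Therefore
$$f^\top G_v^{-1}f=\min_{h\in\mathbb R^n}\big[(f-Th)^\top(G^-)^{-1}(f-Th)+|h|^2\big]\le\min_h\Big[\sum_u(y_u-m_u\cdot h)^2+|h|^2\Big],$$
where $y_u=u\cdot f$. The choice $h=\frac12\sum_uy_um_u$ bounds this by $|y|^2-\frac12|\sum_uy_um_u|^2$. By Lemma 3.3(a), the latter is at most $\sum_u(1-\delta_u)y_u^2+\sum_z(z\cdot y)^2$. Cauchy–Schwarz over the at most $n+1$ pieces of each $z$ gives the claim.

*The second inequality.* Put $Y_u=\sum_{e\preceq v}\Phi_u(e)t_e$. By Lemma 3.6 and (3.6), the pieces of one $z$ contribute at most
$$(n+1)\Big(\frac{4(n+1)}\Lambda+n\kappa'^2\Lambda^{2^n}\Big)\sum_uz_u^2W(u)Y_u^2\le\frac1{16}\sum_uz_u^2W(u)Y_u^2.$$
By Lemma 3.3(b), the whole of $\mathcal U_v$ thus contributes at most $\sum_{u\in\mathcal U^-}W(u)(1-\delta_u/2)Y_u^2$.

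Write $Y_u=Y_u^-+[u]_vt_v$, where $Y_u^-$ is the sum over $e\prec v$. If $m_u=0$, then $Y_u=Y_u^-$. Otherwise,
$$(1-\delta_u/2)Y_u^2\le(Y_u^-)^2+2\Gamma^2|m_u|^2t_v^2/\delta_u.$$
The induction hypothesis and Lemma 3.3(d) now give the claim.

*Removing the assumption on the moments.* By Lemma 3.6, (3.6) and Lemma 3.3(b), the step just described does not increase $\sum_u|m_v(u)|^2$. In general, choose a positive integer $R\ge\sum_{u\in\mathcal U^-}|m_u|^2$. Replace $v$ by a chain of $R$ vertices with the same center and length and with weight $\omega_v/\sqrt R$. This leaves $G$ unchanged, and it affects the existing molecules only through the formula for their envelopes above the birth vertex. The assumption then holds at each vertex of the chain in turn.

Finally, let $\mathcal U$ be the union of the families at the roots. Since $W\ge\Lambda^{-2^n}$, conditions (3.7), (M2) and (M4) prove the theorem for the subdivided forest. Assigning $t_v/\sqrt R$ to each copy of $v$ gives (3.1) for the original one. ∎

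## 4. Samplet frames for doubling kernels

This section proves that (1) implies (2) in Theorem 2.5.

### 4.1. A tree of B-splines

In this subsection, implicit constants depend only on $d$ and $D$.

**Lemma 4.1.** *Let $q=-1$, let $w$ be bounded and doubling, and let all $\nu_x$ be positive. There are finitely many $\sigma_l\in\mathbb R^X$ of size $\lesssim1$ such that*
$$\|c\|^2\lesssim\sum_l\langle\sigma_l,c\rangle^2\quad\text{for all }c,\qquad\big\|\,[\,|\langle\sigma_l,\sigma_{l'}\rangle|\,]_{l,l'}\big\|_2\lesssim1.$$

*Proof.* Let $r$ be the least integer with $r>d/2$ and $4^r\ge2D$. Choose an integer power of two $s_0$ with $w(1/s_0)\ge w(0)/2$. Let $s_{i+1}$ be the largest integer power of two with $w(1/s_{i+1})\le w(1/s_i)/2$. With $W_i=w(1/s_i)$, we have
$$s_{i+1}\le s_i/2,\qquad W_i/(2D)\le W_{i+1}\le W_i/2.\tag{4.1}$$

Let $\varphi\in C^r$ be the tensor product cardinal B-spline with support $[0,r+2]^d$. For each $i$, the functions $\varphi_{i,k}=\varphi(\cdot/s_i-k)$, $k\in\mathbb Z^d$, form a partition of unity. They satisfy
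$$\varphi_{i,k}=\sum_{k'}\theta^i_{k,k'}\varphi_{i+1,k'},\qquad\theta^i_{k,k'}\ge0,\qquad\sum_k\theta^i_{k,k'}=1.$$
If $\theta^i_{k,k'}>0$, the support $Q_{i+1,k'}$ of $\varphi_{i+1,k'}$ lies in $Q_{i,k}$.

*The forest.* Let $J$ be large. The inner vertices of level $i\le J$ are the paths $v=(k_0,\dots,k_i)$ for which $\pi_v=\prod_{j<i}\theta^j_{k_j,k_{j+1}}$ is positive and $\varphi_v=\varphi_{i,k_i}$ does not vanish identically on $X$. We write $Q_v=Q_{i,k_i}$. The parent of a path is obtained by deleting its last entry. Below a vertex $v$ of level $J$, attach a leaf $a=(v,x)$ for each $x\in X$ with $\pi_a=\pi_v\varphi_v(x)>0$, and put $x_a=x$. The refinement relation gives
$$\sum_{v\text{ ending at }(i,k)}\pi_v=1,\qquad\sum_{a\preceq v,\ x_a=x}\pi_a=\pi_v\varphi_v(x),\qquad\sum_{a:\ x_a=x}\pi_a=1,\tag{4.2}$$
where the first identity holds for every $(i,k)$ that occurs.

For an inner vertex, put $y_v=s_ik_i$, $\ell_v=(r+2)s_i$ and $\omega_v^2=W_is_i^{-d}/\pi_v$. For a leaf, put $y_a=x_a$, $\ell_a=(r+2)s_J$ and $\omega_a^2=\nu_{x_a}^2/\pi_a$. Let $(u_l)$ be the family from Theorem 3.1, and define
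$$\sigma_l=\sum_au_{l,a}\delta_{x_a}.$$

*The lower bound.* Lift $c\in\mathbb R^X$ to $\tilde c_a=\pi_ac_{x_a}$. Put $\varphi^\alpha(x)=(x/(r+2))^\alpha\varphi(x)$. By (4.2),
$$\tilde c^\top G\tilde c=\sum_{i\le J}W_is_i^{-d}\sum_k\sum_{|\alpha|\le r}\big|c\big(\varphi^\alpha(\cdot/s_i-k)\big)\big|^2+\sum_x\nu_x^2c_x^2.$$
Bounded overlap gives $\|\sum_kb_k\varphi^\alpha(\cdot-k)\|_{H^r}\lesssim|b|$. By duality and scaling, the first term is therefore
$$\lesssim\int|\hat c(\xi)|^2\sum_iW_i(1+s_i|\xi|)^{-2r}\,d\xi.$$
The terms with $s_i|\xi|\le1$ sum to at most $2w(|\xi|)$ by (4.1). For the others, $W_i\le D(s_i|\xi|)^{\log_2D}w(|\xi|)$. Since $2r\ge1+\log_2D$, they also sum to $\lesssim w(|\xi|)$. Thus $\tilde c^\top G\tilde c\lesssim\|c\|^2$.

Now put $\tilde f_a=(K_\nu c)_{x_a}$. Then (4.2) and (3.1) give
$$\|c\|^4=(\tilde c\cdot\tilde f)^2\le(\tilde c^\top G\tilde c)(\tilde f^\top G^{-1}\tilde f)\lesssim\|c\|^2\sum_l\langle\sigma_l,c\rangle^2.$$

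*The upper bound.* Let $h_\tau$ be the centered Gaussian density with covariance $\tau^2I$. By Plancherel's theorem, $c^\top Kc=\int\|c*h_\tau\|_{L_2}^2\,d\mu(\tau)$. For $\beta_l\ge0$, it follows that
$$\sum_{l,l'}\beta_l\beta_{l'}|\langle\sigma_l,\sigma_{l'}\rangle|\le\int\Big\|\sum_l\beta_l|\sigma_l*h_\tau|\Big\|_{L_2}^2d\mu(\tau)+\sum_x\nu_x^2\Big(\sum_l\beta_l|\sigma_{l,x}|\Big)^2.\tag{4.3}$$
Put $t_v=\sum_l\beta_l|m_v(u_l)|$. The transpose of the second inequality in (3.1) gives $|t|\lesssim|\beta|$. It remains to bound (4.3) by a multiple of $|t|^2$. By (4.2),
$$\sum_{a:\,x_a=x}\sum_l\beta_l|u_{l,a}|=\sum_{a:\,x_a=x}\frac{t_a}{\omega_a}\le\frac1{\nu_x}\Big(\sum_{a:\,x_a=x}t_a^2\Big)^{1/2}.\tag{4.4}$$
This bounds the last sum in (4.3).

For the integral, let $u^v=\sum_{a\preceq v}u_a\delta_{x_a}$. For an inner vertex $v$ and a measure $\lambda$, let $R_v\lambda$ be the function in $\mathcal P_r\mathbf 1_{Q_v}$ with the same moments as $\lambda$ up to degree $r$. For a leaf, let $R_v$ be the identity. With $p$ the parent of $v$, define
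$$\lambda_v(u)=R_vu^v-R_pu^v,$$
omitting the second term at a root. The sum over all vertices telescopes to $\sum_v\lambda_v(u_l)=\sigma_l$.

For a leaf $a$, the measure $\lambda_a(u)$ has mass zero, total variation $\lesssim|u_a|$ and support of diameter $\lesssim s_J$. The kernel is continuous, so
$$\int\|\lambda_a(u)*h_\tau\|_{L_2}^2\,d\mu(\tau)\le\eta_J^2u_a^2\qquad\text{with }\eta_J\to0\text{ as }J\to\infty.$$
Choose $J$ with $\eta_J\sqrt N\le\min_x\nu_x$. By (4.4) and the triangle inequality, the leaves then contribute at most $|t|$ to the square root of the integral in (4.3).

Let $v$ be an inner vertex of level $i$. If $i\ge1$, then $\lambda_v(u)$ is supported in $Q_p$ and annihilates $\mathcal P_r$. Taylor's formula for $\tau\ge s_{i-1}$, and the bound $h_\tau\le2^dh_{2\tau}$ otherwise, give
$$|\lambda_v(u)*h_\tau|\lesssim\vartheta_i(\tau)\,|\lambda_v(u)|*h_{2\tau},\qquad\vartheta_i(\tau)=\min\{1,s_{i-1}/\tau\}^{r+1}.$$
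This also holds for $i=0$ if we set $s_{-1}=\infty$. Equivalence of norms on $\mathcal P_r$ gives
$$|\lambda_v(u)|\lesssim\omega_v^{-1}|m_v(u)|\big(s_i^{-d}\mathbf 1_{Q_v}+s_{i-1}^{-d}\mathbf 1_{Q_p}\big).$$

Let $T_i^2$ be the sum of $t_v^2$ over level $i$. By (4.2), Cauchy–Schwarz and bounded overlap, the function
$$g_i=\sum_{v\text{ of level }i}t_v\omega_v^{-1}s_i^{-d}\mathbf 1_{Q_v}$$
satisfies $\|g_i\|_{L_2}\lesssim W_i^{-1/2}T_i$. Since $Q_v\subset Q_p$, the corresponding sum of parent terms is dominated by a multiple of the moving average of $g_i$ over cubes of side $2(r+2)s_{i-1}$. It therefore satisfies the same bound. For each $\tau$, the inner vertices thus contribute $\lesssim\sum_i\vartheta_i(\tau)W_i^{-1/2}T_i$ to the $L_2$-norm in (4.3).

Finally, $\mu((s_j,s_{j-1}])\lesssim W_j$ for all $j\ge0$. Indeed, $\mu((0,s])\le e\,w(1/s)$, and the total mass of $\mu$ is $w(0)\le2W_0$. For $\tau\in(s_j,s_{j-1}]$, (4.1) and $4^r\ge2D$ give
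$$(W_j/W_i)^{1/2}\vartheta_i(\tau)\lesssim2^{-|i-j|/2}.$$
Hence the contribution of the inner vertices to the integral is $\lesssim\sum_j(\sum_i2^{-|i-j|/2}T_i)^2\lesssim|t|^2$. ∎

### 4.2. Almost tight frames

*Proof of (1)⇒(2) in Theorem 2.5.* It suffices to obtain accuracy $O(\varepsilon)$ for small $\varepsilon$. The exponent $\gamma$ may increase from line to line.

*Step 1: Tightening.* Assume the hypotheses of Lemma 4.1. Let $Za=\sum_la_l\sigma_l$, and let $A=Z^*Z$ be the Gram matrix. In this step, $|A|$ denotes the entrywise absolute value. After rescaling, $\||A|\|_2\le1$, and the spectrum of $ZZ^*$ lies in $[c_0,1]$ with $c_0=c_0(d,D)>0$.

The coefficients of the expansion of $x^{-1/2}$ in powers of $1-x$ lie in $(0,1]$. A partial sum $p$ of degree $m=O(\log(1/\varepsilon))$ satisfies $1-\varepsilon\le xp(x)^2\le1$ on $[c_0,1]$. For $H=p(A)$, we obtain
$$(1-\varepsilon)I\le ZH^2Z^*\le I,\qquad\||H|\|_2\le\Theta:=2^{m+1}\le\varepsilon^{-\gamma}.$$

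The positive vector $b=\sum_{i\ge0}(|H|/(2\Theta))^i\mathbf 1$ satisfies $|H|b\le2\Theta b$. For each nonzero column $j$ of $H$, define a random vector $\zeta_j$ that equals $H_{lj}e_l/p_{lj}$ with probability $p_{lj}=|H_{lj}|b_l/(|H|b)_j$. Its mean is column $j$ of $H$. The matrix $\sum_j\mathbb E\,\zeta_j\zeta_j^\top$ is diagonal, with entries
$$b_l^{-1}\sum_j|H_{lj}|(|H|b)_j\le4\Theta^2.$$
Let $\bar\zeta_j$ be the average of $R=\lceil4\Theta^2/\varepsilon\rceil$ independent copies of $\zeta_j$. Then
$$H^2\le\sum_j\mathbb E\,\bar\zeta_j\bar\zeta_j^\top\le H^2+\varepsilon I.$$
Take all outcomes of the vectors $Z\bar\zeta_j$, each multiplied by the square root of its probability. They form a finite $\varepsilon$-frame whose elements have size $O(R)\le\varepsilon^{-\gamma}$.

*Step 2: The drift.* Keep $w$ bounded and the noise positive, and let $q\ge0$. By duality, $|f|_X$ is the minimum over $p\in\mathcal P_q$ of the corresponding norm of $f-p$ without drift. With the frame $(\sigma_l)$ from Step 1, the quantity
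$$\min_{p\in\mathcal P_q}\sum_l\big(\sigma_l(f)-\sigma_l(p)\big)^2$$
therefore lies between $(1-\varepsilon)|f|_X^2$ and $(1+\varepsilon)|f|_X^2$. Apply Lemma 3.2 to the vectors of values of the $\sigma_l$ on a basis of $\mathcal P_q|_X$. The minimum equals $\sum_S\sigma_S(f)^2$, where $\sigma_S=\sum_lz_{S,l}\sigma_l$ belongs to $L(X)$. The sizes grow by a factor of at most $1+\dim\mathcal P_q$.

*Step 3: General densities and noise.* For $a>0$, replace $w(t)$ by $w(\sqrt{a^2+t^2})$ and $\nu_x^2$ by $\nu_x^2+a^2$. The new density is bounded and integrable, has mixing measure $e^{-a^2\tau^2}d\mu$, and is doubling with the same $D$. As $a\to0$, the new norms converge to $\|\cdot\|$ on $L(X)$ by monotone convergence. Since $L(X)$ has finite dimension, an $\varepsilon$-frame for the new norm is a $2\varepsilon$-frame for the original one when $a$ is small. The size bound does not depend on $a$.

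*Step 4: The number of samplets.* We use the following result [2, Theorem 3.1]. If $\mathcal S=\sum_lv_lv_l^*$ is positive definite on an $M$-dimensional space and $b>1$, then there are weights $a_l\ge0$, at most $\lceil bM\rceil$ of them nonzero, with
$$\mathcal S\le\sum_la_lv_lv_l^*\le\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^2\mathcal S.$$
Taking $b=\varepsilon^{-2}$ completes the proof. ∎

## 5. Sparse Cholesky factorization

Let $w$ be doubling. Section 4 provides $\gamma_1=\gamma_1(d,q,D)$ with the following property. For every $Y\subset X$ and $0<\eta\le1/10$, there is an $\eta$-frame of $L(Y)$ whose matrix $\sum_l\sigma_l\sigma_l^\top$ has at most $\eta^{-\gamma_1}\dim L(Y)$ nonzero entries.

The next lemma uses two accuracies. The fraction of eliminated sites depends only on the coarser one, while the coupling to the remaining sites is controlled by the finer one.

**Lemma 5.1.** *Let $0<\eta\le\varepsilon\le1/10$ and $m=\dim L(Y)\ge1$. Put $\rho=\varepsilon^{\gamma_1}/8$ and $p=\lceil2\log\eta/\log\varepsilon\rceil$. There are a set $F\subset Y$ with $\#F\ge\rho m$ and a linear map $\Psi_F:\mathbb R^F\to L(Y)$ with the following properties, where $\Pi$ is the orthogonal projection of $L(Y)$ onto $L(Y\setminus F)$.*

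- *(a) The support of the column $\Psi_Fe_x$ meets $F$ exactly in $x$.*
- *(b) $\|\Pi\Psi_F\|\le2\eta$, and the singular values of $(I-\Pi)\Psi_F$ lie in $[1-\varepsilon,1+\varepsilon]$.*
- *(c) Each column has size at most $(4\eta^{-\gamma_1})^{p+2}$.*

*Proof.* Take frames of accuracies $\varepsilon$ and $\eta$, with matrices $S,S'$ and frame operators $\mathcal S,\mathcal S'$. Define $b_x\in L(Y)$ by $\langle b_x,c\rangle=c_x$ for $c\in L(Y)$. Then $\mathcal Sb_x=Se_x$ and $S_{xx'}=\langle\mathcal Sb_x,b_{x'}\rangle$, and likewise for $S'$.

The vectors $b_x$ span $L(Y)$, so at least $m$ of them are nonzero. For these sites, $S_{xx}$ and $S'_{xx}$ are positive. At most $m/4$ columns of $S$ have size greater than $4\varepsilon^{-\gamma_1}$, and at most $m/4$ columns of $S'$ have size greater than $\Delta=4\eta^{-\gamma_1}$. Discarding the corresponding sites leaves at least $m/2$ sites with $b_x\ne0$. Among them, a greedy choice gives a set $F$ of at least $\rho m$ sites for which $[S_{xx'}]_{x,x'\in F}$ is diagonal.

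Define $V:\mathbb R^F\to L(Y)$ by $Ve_x=b_x/\sqrt{S_{xx}}$. Then
$$V^*c=\big(c_x/\sqrt{S_{xx}}\big)_{x\in F},\qquad\ker V^*=L(Y\setminus F),\qquad V^*\mathcal SV=I.$$
It follows that $\Pi V=0$ and $(1-\varepsilon)I\le(V^*V)^{-1}\le(1+\varepsilon)I$. The matrix
$$E=I-V^*\mathcal S'V=V^*(\mathcal S-\mathcal S')V$$
satisfies $\|E\|\le3\varepsilon\le\sqrt\varepsilon$, so $\|E^p\|\le\eta$. Set
$$\Psi_F=\mathcal S'V(I+E+\dots+E^{p-1})+\mathcal SVE^p.$$

We have the exact identity
$$V^*\Psi_F=(I-E)(I+\dots+E^{p-1})+E^p=I,$$
which proves (a). It also gives $(I-\Pi)\Psi_F=V(V^*V)^{-1}$, whose Gram matrix is $(V^*V)^{-1}$. Since $\Pi\mathcal S'V=\Pi(\mathcal S'-I)V$, and similarly for $\mathcal S$, we obtain
$$\|\Pi\Psi_F\|\le\|V\|\Big(\frac\eta{1-3\varepsilon}+\varepsilon\eta\Big)\le2\eta.$$
This proves (b). The columns of $\mathcal SV$, $\mathcal S'V$ and $E$ have size at most $\Delta$. Hence those of $\Psi_F$ have size at most $\Delta+\dots+\Delta^{p+1}\le\Delta^{p+2}$, which is (c). ∎

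*Proof of Theorem 2.3.* It suffices to reach accuracy $10\varepsilon$ for $\varepsilon\le1/10$. Put $Y_0=X$ and $M_i=\dim L(Y_i)$. While $M_i\ge1$, apply Lemma 5.1 to $Y_i$ with
$$\eta_i=\frac{\varepsilon\sqrt\rho}{1+\rho i}.$$
This gives $F_i$, $\Psi_i$ and $\Pi_i$. Put $Y_{i+1}=Y_i\setminus F_i$. By (a), $M_{i+1}=M_i-\#F_i$. Thus $M_i\le e^{-\rho i}M$, and the process ends with $N-M$ remaining sites.

List the remaining sites first, followed by the sets $F_i$ in the order of decreasing $i$. Let $\Psi$ consist of all columns of the $\Psi_i$ in the corresponding order. The column of $x\in F_i$ is nonzero at $x$ and supported in $\{x\}\cup Y_{i+1}$. This proves (1), and it shows that $\Psi$ is a basis.

The maps $(I-\Pi_i)\Psi_i$ have their ranges in the mutually orthogonal spaces $L(Y_i)\ominus L(Y_{i+1})$. Together they form a map with singular values in $[1-\varepsilon,1+\varepsilon]$. It differs from $\Psi$ in norm by at most
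$$\Big(\sum_i\|\Pi_i\Psi_i\|^2\Big)^{1/2}\le2\Big(\sum_i\eta_i^2\Big)^{1/2}\le2\varepsilon\sqrt{1+\rho}\le3\varepsilon.$$
The singular values of $\Psi:\mathbb R^M\to L(X)$ therefore lie in $[1-4\varepsilon,1+4\varepsilon]$. Hence $\|\Psi^\top K_\nu\Psi-I\|_2\le10\varepsilon$.

If $\psi_j$ is created in step $i$, then $j\le M_i$, and so $\rho i\le\log(M/j)$. Put $\zeta_j=\log(1+\log(M/j))$. With constants depending on $d$, $q$ and $D$, we have $\log(1/\eta_i)\lesssim\log(1/\varepsilon)+\zeta_j$. By (c), the logarithm of the size of $\psi_j$ is
$$\lesssim\frac{\log^2(1/\eta_i)}{\log(1/\varepsilon)}\lesssim\log(1/\varepsilon)+\zeta_j^2.$$
This is the asserted bound for each column. Finally, $\exp(\gamma\zeta_j^2)\le C_\gamma(M/j)^{1/2}$ and $\sum_{j\le M}(M/j)^{1/2}\le2M$. Enlarging $\gamma$ gives (3). ∎

## 6. Kernels without sparse representations

### 6.1. Necessity of the doubling condition

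In Theorem 2.5, (2) clearly implies (3). It remains to show that (3) implies (1). The proof starts from the simplest case of Turán's power sum method.

*Proof of (3)⇒(1).* Fix $t>0$ and put $\xi_j=jte_1$. If $\sigma$ has size at most $k$, then $j\mapsto\hat\sigma(\xi_j)$ is a sum of at most $k$ geometric sequences with ratios of modulus one. It satisfies a monic linear recurrence of order $k$ whose coefficients have absolute sum at most $2^k$. Hence
$$|\hat\sigma(\xi_{k+1})|^2\le4^k\sum_{j=1}^k|\hat\sigma(\xi_j)|^2.$$
Let $b_X(\xi)$ be the supremum of $|\hat c(\xi)|^2/\|c\|^2$ over the complexification of $L(X)$. Apply the frame inequalities to the real and imaginary parts of $e^{-i\xi\cdot x}$. This gives
$$b_X(\xi_{k+1})\le C\sum_{j=1}^kb_X(\xi_j),\qquad C=4^k\frac{1+\varepsilon}{1-\varepsilon}.\tag{6.1}$$

Take $X=X_R=h\{0,\dots,R-1\}^d$ with $(k+1)th<\pi$. Let $w_h(\xi)=\sum_{z\in\mathbb Z^d}w(|\xi+2\pi z/h|)$ on the torus $\mathbb T=[-\pi/h,\pi/h]^d$. Then
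$$\|c\|^2=(2\pi)^{-d}\int_{\mathbb T}|\hat c|^2w_h.$$
Since $w$ is decreasing and integrable at infinity, the terms with $z\ne0$ form a uniformly convergent series on $\mathbb T$, whose sum tends to zero as $h\to0$. In particular, $1/w_h$ is bounded, and it is continuous away from zero. We claim that, for $\xi\in\{\xi_1,\dots,\xi_{k+1}\}$,
$$\lim_{R\to\infty}(hR)^{-d}b_{X_R}(\xi)=1/w_h(\xi).\tag{6.2}$$

Put $\mathcal D_R(\zeta)=\sum_{x\in X_R}e^{-i\zeta\cdot x}$. The Fejér kernels $\mathcal F_R=(h/(2\pi R))^d|\mathcal D_R|^2$ form an approximate identity on $\mathbb T$. Since $\hat c=(h/2\pi)^d\,\hat c*\mathcal D_R$, Cauchy–Schwarz gives
$$b_{X_R}(\xi)\le(hR)^d\big(\mathcal F_R*(1/w_h)\big)(\xi).$$
For the reverse inequality, put $m=q+d+1$ and $A(\zeta)=(1-e^{-ih\zeta_1})^m$. Define $c$ by $\hat c(\zeta)=A(\zeta)\mathcal D_{R-m}(\zeta-\xi)$. This measure is supported in $X_R$ and annihilates $\mathcal P_q$. It yields
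$$b_{X_R}(\xi)\ge\frac{h^d(R-m)^d|A(\xi)|^2}{\big(\mathcal F_{R-m}*(|A|^2w_h)\big)(\xi)}.$$
The function $|A|^2w_h$ is bounded by (2.1), and it is continuous and positive at $\xi$. Letting $R\to\infty$ in both bounds proves (6.2).

Now let $R\to\infty$ and then $h\to0$ in (6.1). Since $w$ is decreasing, we get $w(kt)\le Ck\,w((k+1)t)$ for every $t>0$. As $(1+1/k)^k\ge2$, the density is doubling with $D=(Ck)^k$. ∎

### 6.2. Rapidly decaying densities

*Proof of Theorem 2.6.* Take $X=\{0,he_1,\dots,(N-1)he_1\}$ with small $h>0$, so that $M=N-q-1$. Implicit constants may depend on the kernel, $N$ and $C$, but not on $h$ or the basis. Scale the basis so that $|a|^2\le\|\Psi a\|^2\le C|a|^2$.

For $q+1\le j\le N-1$, we claim that at least $N-j$ columns of $\Psi$ have size greater than $j$. This is trivial for $j=0$, so let $j\ge1$.

Let $L_j\subset L(X)$ be the space of vectors that annihilate $\mathcal P_{j-1}$. It has dimension $N-j$. For $c\in L_j$, we have $|\hat c(\xi)|\lesssim(h|\xi|)^j|c|$. Since $\int|\xi|^{2j}w(|\xi|)\,d\xi$ is finite,
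$$\|c\|\lesssim h^j|c|\qquad\text{for }c\in L_j.$$

Now let $\psi\in L(X)$ have size at most $j$. A Vandermonde system determines $\psi$ from its first $j$ moments. Hence the Taylor polynomial of $\hat\psi$ of degree $j-1$ has $L_2$-norm $\gtrsim h^{j-1}|\psi|$ on the unit ball. The remainder is $O(h^j|\psi|)$ there, and $w\ge w(1)$. For small $h$, this gives
$$\|\psi\|\gtrsim h^{j-1}|\psi|.$$

If the claim fails, the columns of size at most $j$ span a space of dimension greater than $M-(N-j)$. That space contains a nonzero $c=\Psi a\in L_j$. Each column involved has Euclidean norm $\lesssim h^{1-j}$, so
$$|c|\lesssim h^{1-j}|a|\le h^{1-j}\|c\|\lesssim h|c|.$$
This is impossible for small $h$. Summing the claim over $j$ shows that $\Psi$ has at least $\sum_{j=q+1}^{N-1}(N-j)=M(M+1)/2$ nonzero entries. ∎

## 7. Conclusion

For Gaussian scale mixtures with doubling spectral density, the null-space reduction and the approximate factorization of the Kriging system can both be carried out by one triangular matrix with $O(N)$ entries, at any fixed accuracy. Neither the geometry of the sites nor the nugget enters the bound. Without noise, the same statement fails for multiquadrics and Gaussians.

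The proof passes through very large intermediate families, and it yields a very large exponent $\gamma$. It remains open whether such a factor can be computed in nearly linear time, and whether the sizes of all its columns can be bounded independently of $N$.
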